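# An equivalence principle for removing mixed noises

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare the removal of a mixture of Gaussian noise and uniform random impulses with the removal of Gaussian noise alone. The noise level $\sigma$ and the impulse probability $p$ are known and may depend on the number $n$ of pixels. We first introduce a resolution assumption, which asks that single pixels can be roughly estimated under Gaussian noise. We then establish an equivalence principle for every class of images satisfying it, provided that $\sigma,1-p\ge1/n$ and that the grey levels stay sufficiently many standard deviations away from the ends of their range. The minimax mean squared error under the mixed noise is, with leading constant one, the error under a Gaussian noise whose variance is asymptotic to an explicit function of $\sigma$ and $p$. No smoothness is assumed, and $p$ may tend to 1. Finally, for Hölder images of order $\alpha\le1$, with $\sigma\le1/\log n\le p\le 1-1/n$, we find the minimax error up to logarithmic factors. It has three regimes, and restoration breaks down when about $\sqrt n$ pixels are left free of impulses.

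## 1 Introduction

Let $u=\{u(i):i\in I\}$ be an image with $n=|I|$ pixels and grey levels rescaled to $[0,1]$. In the mixed noise model we observe, independently at each pixel,

$$v(i)=\begin{cases}u(i)+\sigma\xi(i)&\text{with probability }q=1-p,\\ \text{a uniform value in }[0,1]&\text{with probability }p.\end{cases}$$

Here $0\le\sigma\le1$, and $\xi$ always denotes standard Gaussian noise. The positions of the impulses are not observed.

Most filters for this model try to return to the Gaussian case. Li, Liu, Xu and Luo [1] combine the impulse detector of the trilateral filter [2] with the non-local means filter [3]. They explain their method as Gaussian denoising of what remains after detection, and they tune it by empirical formulas in $\sigma$ and $p$. Related methods appear in [4–6]. The limit theorems of [1, 4], like the minimax analysis of non-local means in [7], do not include the impulses. This leaves a basic question: does a mixed noise really behave like a Gaussian noise, and if so, with what variance?

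It is natural to expect the inverse Fisher information. For a fixed regular noise law this is known in special models. Grama and Nussbaum [8] prove asymptotic equivalence for regression functions of one variable with smoothness above $1/2$. Efromovich [9] obtains sharp constants on Sobolev classes, and Krzakala, Xu and Zdeborová [10] treat weak rank-one matrices. Random impulses have also been studied for codes over large alphabets [11] and for the detection of smooth curves and surfaces among uniform points [12]. To our knowledge, no exact comparison of risks is available for general classes of images, or when the proportion of impulses tends to one.

In this article we prove such a comparison (Theorem 1). Apart from a margin at the ends of the grey range, its only hypothesis on the class concerns Gaussian denoising. The variance is not the value $\sigma^2/q$ suggested by perfect detection, and the ratio of the two measures the cost of not knowing where the impulses are. For Hölder images we also determine, up to logarithms, what happens when the hypothesis fails (Theorem 3). Our results concern optimal risks. We do not claim that the filters in the proofs are fast.

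Several tools are borrowed. Comparing channels one coordinate at a time goes back to Körner and Marton [13]. We use the relation between information and estimation error of [14], a weak-signal expansion of the type in [15], and an erasure perturbation familiar from coding theory [16]. Signed kernels between noise models appear in [17]; ours are required to contract variance rather than to be nearly positive. The lower bound uses the idea of local nondeterminism [18].

Section 2 states the equivalence principle. Section 3 constructs a pilot filter, which is used in Section 4 to prove the principle. Section 5 treats Hölder images, and Section 6 concludes.

## 2 The equivalent Gaussian noise and the equivalence principle

### 2.1 Risks and the equivalent variance

Put $L=\log n$. Throughout, $n$ is sufficiently large and $q\ge1/n$. Constants, including the threshold on $n$, are absolute, except that they may depend on $\alpha$ in Section 5. Filters may be randomized. Different observations of an image are conditionally independent given the image, unless one is constructed from another.

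For a nonempty class $F\subset[0,1]^I$, the minimax error under the mixed noise is

$$R=\inf_{\hat u}\sup_{u\in F}\frac1n\sum_{i\in I}\mathbb E\big(\hat u(i)-u(i)\big)^2 .$$

Let $G(s)$ be the same quantity when we observe instead

$$g_s(i)=u(i)+s^{-1/2}\xi(i),\qquad i\in I .$$

For this Gaussian model we also need the pixelwise risk

$$G_*(s)=\max_{i\in I}\ \inf_{\hat u}\sup_{u\in F}\mathbb E\big(\hat u(i)-u(i)\big)^2 .$$

Let $\varphi$ be the standard Gaussian density, and define

$$w(z)=\frac{q\varphi(z)}{q\varphi(z)+p\sigma},\qquad \kappa=\int z^2w(z)\varphi(z)\,dz,\qquad J=\frac{\kappa q}{\sigma^2}.\tag{1}$$

The weight $w(z)$ is the probability that an observation in $[0,1]$ with residual $\sigma z$ is not an impulse. The number $J$ is the Fisher information of one pixel, if the ends of the grey range are ignored. We call $1/J$ the *equivalent variance*.

Since $\varphi(z)\,q/(q+p\sigma)\le w(z)\le q/(q+p\sigma)$, we have

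$$J\asymp j(\sigma),\qquad\text{where } j(t)=\frac{q^2}{t^2(q+t)}.\tag{2}$$

### 2.2 Resolution assumption and equivalence principle

**Assumption 1** (Resolution assumption down to $t_*$). For every $t\ge t_*$,

$$G_*\big(j(t)/L^{20}\big)\le t^2/L^{20}.$$

The powers of $L$ have not been optimized. The inequality is automatic for $t\ge L^{10}$. For fixed $p$ and $t_*$, the assumption therefore holds as soon as $G_*(L^{-51})\le L^{-21}$, which is a very slow rate of consistency.

It also holds, for every $t_*$, if $G_*(s)\le1/(ms)$ for all $s$ and $mq^2\ge2L^{50}$. An example is the similarity assumption of [1] with known sets of at least $m$ similar pixels.

**Theorem 1** (Equivalence principle). *There are absolute constants $c,C>0$ with the following property. Let $1/n\le\sigma\le1$, and let $F\subset[a,1-a]^I$, $a>0$, satisfy the resolution assumption down to $\sigma$. Suppose that*

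$$\eta:=\Big(L^{-2}+(1+\sigma/q)\,e^{-a^2/(4\sigma^2)}\Big)^{1/2}\le c .$$

*Then*

$$(1-C\eta)\,G\big((1+C\eta)J\big)-e^{-L^2/2}\ \le\ R\ \le\ (1+C\eta)\,G\big((1-C\eta)J\big)+e^{-L^2/2}.\tag{3}$$

*If the positions of the impulses are revealed, the minimax error satisfies (3) with $q/\sigma^2$ in place of $J$.*

The additive term is smaller than every power of $1/n$, so (3) is informative even at parametric rates.

If $F$ is star-shaped, for instance convex, then $sG(s)$ is nondecreasing. Indeed, for $s'<s$, contracting $g_{s'}$ towards the center of $F$ by the factor $\sqrt{s'/s}$ gives an observation $g_s$ of another image of $F$. For such classes (3) becomes

$$R=\big(1+O(\eta)\big)\,G(J)+O\big(e^{-L^2/2}\big).\tag{4}$$

Thus not knowing the positions of the impulses divides the signal-to-noise ratio by $1/\kappa$, whatever the class. We have $\kappa\to1$ when $p\sigma/q\to0$, and $\kappa\sim q/(4\sqrt\pi\,p\sigma)$ when $p\sigma/q\to\infty$. For $p=0.2$ and $255\sigma=10,20,30$, which are settings used in [1], formula (1) gives $\kappa\approx0.86,\ 0.78,\ 0.72$.

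Some assumption on $F$ is necessary. For $F=\{1/4,3/4\}^I$, fixed $p>0$ and $\sigma=n^{-1/2}$, we have $G(J/2)\to0$ but $R\ge p/16$. Without any assumption we can still compare the two risks up to factors depending on $\sigma$ and $p$. This applies in particular to images with edges.

**Proposition 1.** *For every class $F\subset[0,1]^I$ and $0<\sigma\le1$,*

$$G(\sigma^{-2})\le R\le4(q\sigma)^{-2}\,G(q^2/4).$$

Both results are proved in Section 4.

## 3 The pilot filter

We first show that the resolution assumption allows us to locate all the grey levels under the mixed noise. Here $\sigma=0$ is allowed.

**Theorem 2.** *Let $\max(\sigma,1/n)\le t_*\le1$, and let $F\subset[0,1]^I$ satisfy the resolution assumption down to $t_*$. There is a filter $\hat u$, based on $v$, such that for all $u\in F$,*

$$\mathbb P\Big(\max_i|\hat u(i)-u(i)|>t_*/L^4\Big)\le e^{-L^2}.$$

The Gaussian counterpart is immediate.

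**Lemma 1.** *Let $t\ge t_*$ and $s=j(t)/L^{16}$. From $g_s$, each $u(i)$ can be estimated with error less than $t/(2L^4)$, except with probability at most $e^{-L^3}$, uniformly on $F$.*

*Proof.* By Gaussian sufficiency, $g_s$ can be split into $k=\lfloor L^4\rfloor$ independent copies of $g_{s/k}$. By the assumption and Chebyshev's inequality, each copy gives the required accuracy with probability at least $3/4$. The median of these estimates fails with probability at most $e^{-k/8}$. ∎

### 3.1 Changing the noise at one pixel

Put $\ell=L^8$ and $\bar q=q/\ell$. Let $U$ be the uniform law on the circle $\mathbb T=\mathbb R/\ell\mathbb Z$, and let $N^\circ$ denote a Gaussian law reduced modulo $\ell$. For $t\ge\sigma$, let $y_t$ have independent pixels with laws

$$\bar q\,N^\circ(u(i),t^2)+(1-\bar q)\,U.\tag{5}$$

We can simulate $y_t$ from $v$, pixel by pixel. Keep $v(i)$ with probability $1/\ell$. Otherwise draw from the law proportional to

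$$(1-\bar q)U-(p/\ell)\,\mathrm{Unif}[0,1],$$

which is a nonnegative measure of mass $1-1/\ell$. Then add $N(0,t^2-\sigma^2)$ noise and reduce modulo $\ell$. By adding more noise, we can also simulate $y_\tau$ from $y_t$ for $\tau\ge t$.

The next lemma concerns a single pixel with grey level $x$. Once $x$ is known to within $t$, the observation $y_t$ is as useful as a coarser observation $y_\tau$ and a Gaussian observation together.

**Lemma 2.** *Let $0<t\le L^4$, $\tau=L^4t$, $s=j(t)/L^{16}$ and $x_0\in\mathbb R$. For each measurable $f:\mathbb T\times\mathbb R\to[0,1]$ there is $\tilde f:\mathbb T\to[0,1]$ such that, whenever $|x-x_0|\le t$ and $b\in[0,1]$,*

$$\mathbb E_x\big(\tilde f(y_t)-b\big)^2\le\mathbb E_x\big(f(y_\tau,g_s)-b\big)^2+e^{-L^3}.$$

*Proof. Step 1: a function of a Gaussian observation.* Let $f_0:\mathbb R\to[0,1]$ and $0<s_0\le s+\tau^{-2}$, so that $s_0t^2\le2L^{-8}$. Write $h(x)$ and $D(x)$ for the mean and variance of $f_0(g_{s_0})$. Put $\Delta=2L^2t<\ell/2$, and define

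$$\psi(y)=\mathbb Ef_0\Big(y+\sqrt{s_0^{-1}-t^2}\ \xi\Big)-h(x_0)\qquad\text{for }|y-x_0|\le\Delta,$$

with $\psi=0$ on the rest of $\mathbb T$. Set

$$f_0^*(y)=h(x_0)+\frac{\psi(y)-(1-\bar q)\int\psi\,dU}{\bar q}.$$

Then $\mathbb E_xf_0^*(y_t)=h(x_0)+\mathbb E\psi(x+t\xi)$. Without the truncation of $\psi$, this would equal $h(x)$. The truncation has no effect when $|\xi|\le L^2$, so

$$|\mathbb E_xf_0^*(y_t)-h(x)|\le4e^{-L^4/2}.\tag{6}$$

For the variance, we use the Cauchy–Schwarz bound $|\mathbb E_\mu f_0-\mathbb E_\nu f_0|^2\le\chi^2(\mu\|\nu)\operatorname{Var}_\nu f_0$ and the formula

$$1+\chi^2\big(N(m,1-d)\,\|\,N(0,1)\big)=(1-d^2)^{-1/2}e^{m^2/(1+d)} .$$

Take $\nu=N(x,s_0^{-1})$, and take for $\mu$ first $N(y,s_0^{-1}-t^2)$ and then $N(x_0,s_0^{-1})$. Since $s_0\Delta^2\le8L^{-4}$, we obtain $\sup\psi^2\le Cs_0\Delta^2D(x)$. Moreover, $y_t$ lies within $\Delta$ of $x_0$ with probability at most $(q+2\Delta)/\ell$. Hence

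$$\bar q^{\,2}\operatorname{Var}_xf_0^*(y_t)\le CL^6s_0t^2\,\frac{q+t}{\ell}\,D(x).\tag{7}$$

*Step 2: the function $f$.* Suppose first that the argument $y$ of $f(y,g)$ is $N(x,\tau^2)$, before reduction modulo $\ell$. The precision-weighted mean of $y$ and $g$ is then sufficient for $x$ and has the law of $g_{s+\tau^{-2}}$. Let $f_1$ be the conditional expectation of $f$ given this statistic. Let also $f_2(g)=\int f(y,g)\,U(dy)$, a function of $g_s$. Denote the means of $f_1,f_2$ by $h_1,h_2$ and their variances by $D_1,D_2$. By (5),

$$\mathbb E_xf=\bar qh_1(x)+(1-\bar q)h_2(x).$$

The density of $N^\circ(x,\tau^2)$ is at most $1/\ell+1/\tau\le2/\tau$. The law of $y_\tau$ therefore dominates each of the measures

$$\tfrac12U\qquad\text{and}\qquad\frac{q+\tau/4}{\ell}\,N^\circ(x,\tau^2).$$

Together with Jensen's inequality, this gives

$$\operatorname{Var}_xf\ge\tfrac12D_2(x),\qquad\operatorname{Var}_xf\ge\frac{q+t}{\ell}D_1(x).\tag{8}$$

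Now put $f^*=\bar qf_1^*+(1-\bar q)f_2^*$. By (7),

$$\bar q^{\,2}\operatorname{Var}_xf_1^*\le CL^{-2}\frac{q+t}{\ell}D_1(x),\qquad \operatorname{Var}_xf_2^*\le CL^6\ell\frac{s}{j(t)}D_2(x)=CL^{-2}D_2(x).$$

By (8), $\operatorname{Var}_xf^*\le\operatorname{Var}_xf$. By (6), the means of $f^*$ and $f$ differ by at most $4e^{-L^4/2}$. So $f^*$ satisfies the required inequality. Clipping it to $[0,1]$ can only reduce its distance to $b$. ∎

### 3.2 From coarse to fine scales

*Proof of Theorem 2.* Choose scales $t_0>\dots>t_K=t_*$ with $t_{k-1}=L^4t_k$ and $1\le t_0<L^4$. Then $K\le L$. Put $\beta_k=n^{4(k+1)}e^{-L^3}$ for $k\ge-1$. We prove by induction:

$(\mathrm P_k)$ For each $i$, one can estimate $u(i)$ from the pixels of $y_{t_k}$ other than $i$, with error at most $t_k/L^4$, except with probability at most $\beta_k$, uniformly on $F$.

Let $t=t_k$, and take $\tau$ and $s$ as in Lemma 2. Each grey level can be estimated within $t$ from the other pixels of $y_\tau$, with failure probability at most $\beta_{k-1}$. For $k\ge1$ this is $(\mathrm P_{k-1})$, and for $k=0$ the estimate $0$ will do.

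Fix $i$, put $\delta=t/(2L^4)$, and fix a threshold $\theta\in\delta\mathbb Z\cap[0,1]$. Consider the images $u\in F$ with $|u(i)-\theta|\ge\delta$, and let $b=\mathbf 1\{u(i)>\theta\}$. Lemma 1 gives a $[0,1]$-valued function of $(y_\tau,g_s)$ that estimates $b$ with mean squared error at most $e^{-L^3}$.

We replace the pairs $(y_\tau(m),g_s(m))$ by $y_t(m)$, one pixel $m$ at a time. At each step the data at the other pixels allow us to simulate $y_\tau$ there. They thus provide an estimate $x_0$ of $u(m)$ that is independent of the data at $m$. Conditionally on those data and on the randomization, apply Lemma 2 to the current function, viewed as a function of its $m$th argument. Its error increases by at most $\beta_{k-1}+e^{-L^3}$.

After $n$ steps we have a function of $y_t$ with error at most $3n\beta_{k-1}$. Rounding it gives a test with error probability at most $12n\beta_{k-1}$.

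There are at most $3nL^4$ thresholds. Estimate $u(i)$ by the largest threshold whose test answers 1, or by 0 if there is none. If all tests with $|u(i)-\theta|\ge\delta$ are correct, the error is at most $2\delta$.

Finally, replace $y_t(i)$ by an independent variable of law $U$. Since (5) dominates $U/2$, this at most doubles the failure probability. The latter is then at most $72n^2L^4\beta_{k-1}\le\beta_k$, which proves $(\mathrm P_k)$.

We have $\beta_K\le e^{-2L^2}$, and $y_{t_*}$ can be simulated from $v$. A union bound over the pixels completes the proof. ∎

## 4 Proof of the equivalence principle

We write $\mathcal I$ for mutual information. For a random image $u$ and an observation $Z$, put

$$\mathcal M(Z)=\frac1n\sum_i\mathbb E\operatorname{Var}\big(u(i)\mid Z\big).$$

We use two known facts.

First, for a dominated model with parameter in $[0,1]^I$ and squared loss, the minimax risk is the supremum of the Bayes risks over finitely supported priors [19, Chapter 2]. As $\sigma>0$, it suffices to compare $\mathcal M(v)$ with $\mathcal M(g_s)$ for each such prior on $F$.

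Second, by [14], if $(u,Z)$ is independent of the Gaussian noise and $0\le s\le s'$, then

$$\mathcal I(u;g_{s'}\mid Z)-\mathcal I(u;g_s\mid Z)=\frac n2\int_s^{s'}\mathcal M(g_\gamma,Z)\,d\gamma,\tag{9}$$

and the integrand is nonincreasing in $\gamma$.

### 4.1 The information in one pixel

Put $\zeta=\eta^2$ and $\rho=\sigma/L^4$. Call a random grey level $X\in[a,1-a]$ *localized* if it takes its values in an interval of length $2\rho$. We say that a one-pixel observation $A$ has *strength* $S$ if, uniformly over localized $X$,

$$\mathcal I(X;A)=\tfrac12\big(S+O(\zeta J)\big)\operatorname{Var}X .$$

Let $v'$ be obtained from $v$ by erasing each pixel independently with probability $\eta$. The erased positions are known.

**Lemma 3.** *For $0<s\le2J$, the observations $v$, $v'$, $g_s$, $(y_\sigma,g_s)$ and $(v,g_s)$ have strengths $J$, $(1-\eta)J$, $s$, $s$ and $J+s$, respectively.*

*Proof.* Let $f_x(y)$ be the density of $v$ at grey level $x$, and put $\bar f=\mathbb Ef_X$. Then

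$$\mathcal I(X;v)=\int\mathbb E\Big[f_X\log\frac{f_X}{\bar f}-f_X+\bar f\Big]\,dy .$$

Choose $x_0$ in the support of $X$. Put $z=(y-x_0)/\sigma$ and $z_0=\min(L,a/\sigma)$.

If $|z|\le z_0$, then $y\in[0,1]$, and for $|x-x_0|\le2\rho$ we have

$$f_x(y)=\big(1+O(L^{-3})\big)\frac{q\varphi(z)+p\sigma}{\sigma},\qquad\partial_xf_x(y)=\frac{q\varphi(z)}{\sigma^2}\big(z+O(L^{-2})\big).$$

On this region the integrand is $(1+O(L^{-3}))\operatorname{Var}(f_X)/(2f_{x_0})$. Write $\operatorname{Var}(f_X)=\frac12\mathbb E(f_X-f_{X'})^2$, where $X'$ is an independent copy of $X$, and use the mean value theorem. The region contributes

$$\big(1+O(L^{-3})\big)\frac{q\operatorname{Var}X}{2\sigma^2}\int_{|z|\le z_0}\big(|z|+O(L^{-2})\big)^2w(z)\varphi(z)\,dz.\tag{10}$$

The bounds on $w$ preceding (2) give $\int(1+z^2)w\varphi\le C\kappa$. Hence the error terms in (10) amount to $O(L^{-2}J\operatorname{Var}X)$.

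For $|z|>z_0$, bound the integrand by $\operatorname{Var}(f_X)/\bar f$ and keep only the Gaussian part of the denominator. This region contributes at most

$$\frac{Cq\operatorname{Var}X}{\sigma^2}\int_{|z|>z_0}(1+z^2)e^{|z|}\varphi(z)\,dz\le C(1+\sigma/q)e^{-z_0^2/4}J\operatorname{Var}X\le C\zeta J\operatorname{Var}X .$$

The same bound allows us to extend the main term of (10) to the whole line. Thus $v$ has strength $J$, and $v'$ has strength $(1-\eta)J$. The simulation in Section 3.1 gives $\mathcal I(X;y_\sigma)\le\mathcal I(X;v)/\ell$, so $y_\sigma$ has strength 0.

For any observation $A$, Pinsker's inequality gives

$$0\le\operatorname{Var}X-\mathbb E\operatorname{Var}(X\mid A)\le2\rho^2\,\mathcal I(X;A).\tag{11}$$

Note that $\rho^2J\le L^{-8}$. By (9) and (11),

$$\tfrac s2(1-s\rho^2)\operatorname{Var}X\le\mathcal I(X;g_s)\le\tfrac s2\operatorname{Var}X.\tag{12}$$

So $g_s$ has strength $s$. For the two pairs, write $\mathcal I(X;A,g_s)=\mathcal I(X;A)+\mathcal I(X;g_s\mid A)$. Apply (12) conditionally on $A$, and then use (11). ∎

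### 4.2 The information in the whole image

Put $s_0=j(\sigma)/L^{16}$, so that $s_0\le\zeta J$.

**Lemma 4.** *Let $A$ and $B$ be two of the observations in Lemma 3, now made at every pixel. Suppose that $\mathcal I(X;A)\le\mathcal I(X;B)$ for all localized $X$. Then*

$$\mathcal I(u;A\mid Z)\le\mathcal I(u;B\mid Z)+e^{-L^2}$$

*in each of the following cases:*

(i) *$Z$ is empty, and $y_\sigma$ can be simulated pixel by pixel from each of $A$ and $B$;*

(ii) *$Z$ is an additional observation $g_{s_0}$.*

*Proof.* Order the pixels. Let $H_i$ consist of $Z$, the pixels of $B$ before $i$, the pixels of $A$ after $i$, and independent randomization. By the chain rule,

$$\mathcal I(u;B\mid Z)-\mathcal I(u;A\mid Z)=\sum_i\Big[\mathcal I\big(u(i);B(i)\mid H_i\big)-\mathcal I\big(u(i);A(i)\mid H_i\big)\Big].\tag{13}$$

From $H_i$ we can estimate $u(i)$ within $\rho$, except with probability at most $\beta=e^{-2L^2}$. This follows from $(\mathrm P_K)$ with $t_*=\sigma$ in case (i), and from Lemma 1 in case (ii).

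Let $E_i$ be the indicator of failure. It is a function of $(u(i),H_i)$, so

$$\mathcal I\big(u(i);A(i)\mid H_i\big)=\mathcal I\big(E_i;A(i)\mid H_i\big)+\mathcal I\big(u(i);A(i)\mid H_i,E_i\big),\tag{14}$$

and likewise for $B$. The first term is at most the entropy of $E_i$, hence at most $\beta(1+2L^2)$.

The event $E_i=1$ contributes at most $n^2\beta$ to the second term, because $A(i)$ can be simulated from a Gaussian observation of precision $3/\sigma^2$. Given $H_i$ and $E_i=0$, the grey level is localized, and the hypothesis applies. Each summand in (13) is therefore at least $-2n^2\beta$. ∎

### 4.3 From information to risk

*Proof of Theorem 1.* Let $C_1$ be a sufficiently large absolute constant, and put

$$s_1=(1-\eta-C_1\zeta)J,\qquad s_2=(1+C_1\zeta)J,\qquad s_3=(1+\eta-C_1\zeta)J .$$

If $c$ is small enough, then $0<s_1<s_2<s_3\le2J$.

*Upper bound.* We can simulate $y_\sigma$ from $v'$, since $1-\eta\ge1/\ell$. Lemmas 3 and 4(i) give

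$$\mathcal I(u;v)\le\mathcal I(u;y_\sigma,g_{s_2})+e^{-L^2},\qquad\mathcal I(u;v')\ge\mathcal I(u;y_\sigma,g_{s_1})-e^{-L^2}.$$

Subtracting and using (9), we obtain

$$\mathcal I(u;v)-\mathcal I(u;v')\le\frac n2(\eta+2C_1\zeta)J\,\mathcal M(g_{s_1})+2e^{-L^2}.\tag{15}$$

The pixels of $v$ are independent given $u$. Hence $\mathcal I(u;v(i)\mid v(S))$ decreases as the set $S\not\ni i$ grows. The chain rule over the erased pixels then gives

$$\mathcal I(u;v)-\mathcal I(u;v')\ge\eta\sum_i\mathcal I\big(u(i);v(i)\mid v(I\setminus\{i\})\big).\tag{16}$$

Apply (14) with $H_i$ consisting of $v(I\setminus\{i\})$ and randomization. By Lemma 3, the $i$th term of the sum is at least

$$(1-C\zeta)\frac J2\,\mathbb E\big[\operatorname{Var}(u(i)\mid H_i,E_i)\,\mathbf 1\{E_i=0\}\big].$$

The estimator $\mathbb E[u(i)\mid H_i,E_i=0]$ is a function of $H_i$, and its squared error is at most 1 when $E_i=1$. So the last expectation is at least $\mathbb E\operatorname{Var}(u(i)\mid v)-\beta$.

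Now combine (15) and (16), and use $\zeta=\eta^2$, $\eta\ge1/L$ and $J\ge n^{-2}/C$. We get

$$\mathcal M(v)\le(1+C\eta)\,\mathcal M(g_{s_1})+e^{-L^2/2}.$$

*Lower bound.* Take $Z=g_{s_0}$. By (9) and Lemmas 3 and 4(ii),

$$\begin{aligned}\frac n2\eta J\,\mathcal M(v)&\ge\mathcal I(u;v,g_{\eta J}\mid Z)-\mathcal I(u;v\mid Z)\\&\ge\mathcal I(u;g_{s_3}\mid Z)-\mathcal I(u;g_{s_2}\mid Z)-2e^{-L^2}\\&\ge\frac n2(\eta-2C_1\zeta)J\,\mathcal M(g_{s_0+s_3})-2e^{-L^2}.\end{aligned}$$

Since $s_0+s_3\le(1+C\eta)J$, taking suprema over priors in the two bounds proves (3).

If the impulses are revealed, one pixel carries the information $q\,\mathcal I(X;g_{1/\sigma^2})$. By (12), its strength is $q/\sigma^2$. We can still simulate $y_\sigma$, and the rest of the proof is unchanged with $q/\sigma^2$ in place of $J$. ∎

*Proof of Proposition 1.* We can simulate $v$ from $g_{1/\sigma^2}$, which gives the first inequality.

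For any random grey level $X\in[0,1]$, Hoeffding's lemma gives

$$\mathbb Ee^{\lambda(v-\mathbb Ev)}\le e^{\lambda^2/8+\lambda^2\sigma^2/2}\le e^{\lambda^2}.$$

Also $\mathbb E[v\mid X]=qX+p/2$. The variational formula for relative entropy, applied to linear functions, yields $\mathcal I(X;v)\ge q^2\operatorname{Var}(X)/4$.

Define $v'$ with erasure probability $1/2$. Then $\mathcal I(X;v')\ge\mathcal I(X;g_{q^2/4})$ for every $X$. By (13), the same inequality holds for the whole image. Using (16) and (9), we conclude that

$$\frac{nq^2}{8}\mathcal M(v)\le\mathcal I(u;g_{1/\sigma^2})-\mathcal I(u;g_{q^2/4})\le\frac n{2\sigma^2}\mathcal M(g_{q^2/4}).\qquad∎$$

## 5 Removing mixed noises from Hölder images

### 5.1 The three regimes

Let $I$ be an $N\times N$ grid, so that $n=N^2$, and let $|\cdot|$ be the maximum norm. For $0<\alpha\le1$, let $F_\alpha$ be the class of images with values in $[1/4,3/4]$ such that

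$$|u(i)-u(i')|\le(|i-i'|/N)^\alpha\qquad\text{for all }i,i'\in I .$$

Put

$$T=\max\Big\{(nq)^{-\alpha/2},\ (nq^2)^{-\alpha/(2-\alpha)}\Big\}.$$

**Theorem 3.** *Let $F=F_\alpha$, $1/L\le p\le1-1/n$ and $0\le\sigma\le1/L$. Up to a factor between $L^{-C}$ and $L^C$, the minimax error $R$ equals*

$$\min\bigg\{1,\ \Big(\frac{\sigma^2(q+\sigma)}{nq^2}\Big)^{\frac{\alpha}{\alpha+1}}+(nq)^{-\alpha}+(nq^2)^{-\frac{2\alpha}{2-\alpha}}\bigg\}.\tag{17}$$

*If moreover $\sigma\ge L^CT$, then $R=(1+O(1/L))\,G(J)$.*

Call a pixel *clean* if it is not an impulse. The first term in (17) is the Gaussian rate at the equivalent variance. The second is the error of interpolating between the clean pixels. The third arises because rough images can hide their clean pixels among the impulses.

For example, take $\alpha=1$ and $\sigma=0$. Up to logarithms, the error is $1/(nq)$ for $q\ge n^{-1/3}$, and $1/(nq^2)^2$ for $n^{-1/2}\le q\le n^{-1/3}$. For every $\alpha\le1$, expression (17) reaches 1 when there are about $\sqrt n$ clean pixels.

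Formula (17) also shows that $R/G(J)\to\infty$ if $T\le1$ and $0<\sigma\le L^{-C'}T$ with $C'$ large. On these classes, Theorem 1 therefore covers the whole range of equivalence, up to logarithms.

### 5.2 The upper bound

Averaging over square windows gives $G_*(s)\le C(ns)^{-\alpha/(\alpha+1)}$ for all $s>0$. We also use the classical Gaussian rate

$$G(s)\asymp(ns)^{-\alpha/(\alpha+1)}\qquad\text{for }n^{-1}\lesssim s\lesssim n^\alpha .$$

Its lower bound follows from Assouad's lemma [20], applied to the signed tents of Section 5.3 with $Z=0$ and $r\asymp N(ns)^{-1/(2\alpha+2)}$.

For $t\ge T$,

$$nj(t)\,t^{2+2/\alpha}\ge\tfrac12\min\{nq\,t^{2/\alpha},\ nq^2t^{2/\alpha-1}\}\ge\frac t{2T}.$$

The resolution assumption thus holds down to $t_*=L^CT$ for a suitable $C$. Note that $T\ge n^{-\alpha/2}$. If $t_*>1$, the upper bound in (17) is trivial.

If $\sigma\le t_*\le1$, Theorem 2 gives $R\le t_*^2$. In this case the first term of (17) is itself at most $t_*^2$.

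If $\sigma\ge t_*$, then (4) applies with $a=1/4$ and $\eta=O(1/L)$. We have $n^{-1}\lesssim J\lesssim j(T)\le n^\alpha$, so the Gaussian rate applies, and the additive term in (4) is negligible. This gives the last assertion of the theorem, and shows that $R$ has the order of the first term of (17).

It remains to prove that $R\ge L^{-C}\min(1,T^2)$.

### 5.3 The lower bound

*The prior.* Define the tents $\Lambda_{k,c}(i)=(1-|i-c|/k)_+$ on $\mathbb Z^2$. Fix an integer $1\le r\le N/2$. Cover at least a quarter of $I$ by disjoint square cells of side $2r-1$, and set

$$u=\frac12+\frac18\Big(\frac rN\Big)^\alpha\sum_{c}\varepsilon_c\Lambda_{r,c}+Z,\qquad Z=L^{-3}\sum_{k,c}\Big(\frac kN\Big)^\alpha\xi_{k,c}\Lambda_{k,c}.$$

The first sum runs over the centers of the cells, with independent uniform signs $\varepsilon_c$. In the second sum, $k\le r$ runs over the powers of two, including 1, and $c$ runs over the points of $k\mathbb Z^2$ for which $\Lambda_{k,c}$ is supported in one cell. The $\xi_{k,c}$ are independent standard Gaussian variables. Different cells are then independent.

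Except with probability at most $2nLe^{-L^2/2}$, all $|\xi_{k,c}|\le L$. There are at most $L$ scales, and at most four tents of each scale are nonzero at any pixel. On this event,

$$|Z(i)|\le\frac4L\Big(\frac rN\Big)^\alpha,\qquad|Z(i)-Z(i')|\le\frac8L\Big(\frac{|i-i'|}N\Big)^\alpha .$$

The signed tents contribute at most $1/4$ to the Hölder constant, so $u\in F_\alpha$. Moreover, on at least a quarter of each cell, $u-1/2$ has the sign $\varepsilon_c$ and modulus at least $(r/N)^\alpha/20$.

Suppose that every test of $\varepsilon_c$ errs with probability at least $1/(6L)$. Applying this to the sign of $\hat u(i)-1/2$, we get

$$R\ge\frac{1}{CL}\Big(\frac rN\Big)^{2\alpha}.\tag{18}$$

We verify the testing bound under either of the conditions

$$\text{(a) }(2r-1)^2\le1/q,\qquad\qquad\text{(b) }nq^2(r/N)^{2-\alpha}\le L^{-5}.$$

*Case (a).* The cell has no clean pixel with probability at least $p^{1/q}\ge p/e\ge1/(3L)$. On this event the data are independent of its sign.

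*Case (b).* Fix a cell $Q$ and its sign. For $S\subset Q$, let $f_S$ be the Gaussian density of $\{u(i)+\sigma\xi(i):i\in S\}$, with $f_\emptyset=1$.

Take $i\in Q\setminus S$, and let $d(i,S)$ be its distance to $S\cup(\mathbb Z^2\setminus Q)$. Let $k$ be the largest power of two not exceeding $\max(1,d(i,S)/2)$. The tent of scale $k$ whose center is nearest to $i$ is at least $1/2$ at $i$, and vanishes on $S$ and outside $Q$. Its coefficient is independent of the values on $S$. Given those values, the standard deviation of the value at $i$ is therefore at least $(d(i,S)/N)^\alpha/(8L^3)$.

Factoring $f_S$ into conditional densities, we obtain, for every ordering $i_1,\dots,i_m$ of $S$,

$$\sup f_S\le\prod_{l=1}^m\frac{8L^3N^\alpha}{d(i_l,\{i_1,\dots,i_{l-1}\})^\alpha}.$$

Bound the distances to the points of $S$ and to the outside of $Q$ separately. As $\alpha\le1$, this gives

$$\sum_{i\in Q\setminus S}d(i,S)^{-\alpha}\le C(|S|+1)\,L\,r^{2-\alpha}.$$

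Summing over ordered $m$-tuples and dividing by $m!$, we find

$$\sum_{|S|=m}q^{2m}\sup f_S\le\big(CL^4nq^2(r/N)^{2-\alpha}\big)^m\le(C/L)^m.\tag{19}$$

On the cube $[0,1]^Q$, the density of the observed cell is $f=\mathbb E f_S$, where $S$ is now the random set of clean pixels. Let $S'$ be an independent copy of $S$. Integrating out the coordinates outside $S\cap S'$ and using (19), we get

$$\int_{[0,1]^Q}f^2\le\mathbb E\int f_{S\cap S'}^2\le\sum_{V\subset Q}q^{2|V|}\sup f_V\le1+O(1/L).$$

Since $\sigma\le1/L$, the observed cell lies in the cube with probability $1-o(1)$. Hence $\int_{[0,1]^Q}(f-1)^2=o(1)$. For both signs, the law of the cell is thus within $o(1)$ of the uniform law in total variation. Every test errs with probability at least $1/2-o(1)$.

Finally, choose the largest $r\le N/2$ satisfying (a) or (b); the value $r=1$ always satisfies (a). Then (18) gives $R\ge L^{-C}\min(1,T^2)$, which completes the proof of Theorem 3. ∎

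## 6 Conclusions

Under the resolution assumption, and away from the ends of the grey range, a mixed noise has asymptotically the same minimax error as a Gaussian noise of variance close to $\sigma^2/(\kappa(1-p))$. The factor $1-p$ accounts for the lost pixels, and the factor $\kappa$ for not knowing which ones they are. Neither depends on the class of images. For Hölder images the equivalence holds, up to logarithms, exactly when $\sigma$ exceeds the scale $T$; below that scale the impulses determine the error. It remains open for which classes a fast filter can attain the constant in Theorem 1.

## References

1. Li B, Liu Q S, Xu J W, Luo X J. A new method for removing mixed noises. Sci China Inf Sci, 2011, 54: 51–59
2. Garnett R, Huegerich T, Chui C, He W. A universal noise removal algorithm with an impulse detector. IEEE Trans Image Process, 2005, 14: 1747–1754
3. Buades A, Coll B, Morel J M. A review of image denoising algorithms, with a new one. Multiscale Model Simul, 2005, 4: 490–530
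4. Hu H, Li B, Liu Q. Removing mixture of Gaussian and impulse noise by patch-based weighted means. arXiv:1403.2482
5. Delon J, Desolneux A. A patch-based approach for removing impulse or mixed Gaussian-impulse noise. SIAM J Imaging Sci, 2013, 6: 1140–1174
6. Yan M. Restoration of images corrupted by impulse noise and mixed Gaussian impulse noise using blind inpainting. SIAM J Imaging Sci, 2013, 6: 1227–1245
7. Arias-Castro E, Salmon J, Willett R. Oracle inequalities and minimax rates for non-local means and related adaptive kernel-based methods. arXiv:1112.4434
8. Grama I, Nussbaum M. Asymptotic equivalence for nonparametric regression. Math Methods Statist, 2002, 11: 1–36
9. Efromovich S. On nonparametric regression for IID observations in a general setting. Ann Statist, 1996, 24
10. Krzakala F, Xu J, Zdeborová L. Mutual information in rank-one matrix estimation. In: IEEE Information Theory Workshop, 2016
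11. Rudra A, Uurtamo S. Two theorems in list decoding. arXiv:1001.1781
12. Arias-Castro E, Donoho D L, Huo X, Tovey C A. Connect the dots: how many random points can a regular curve pass through? Adv Appl Probab, 2005, 37: 571–603
13. Körner J, Marton K. Comparison of two noisy channels. In: Topics in Information Theory. Amsterdam: North-Holland, 1977. 411–423
14. Guo D, Shamai S, Verdú S. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans Inf Theory, 2005, 51: 1261–1282
15. Prelov V V, van der Meulen E C. An asymptotic expression for the information and capacity of a multidimensional channel with weak input signals. IEEE Trans Inf Theory, 1993, 39: 1728–1735
16. Méasson C, Montanari A, Urbanke R. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. IEEE Trans Inf Theory, 2008, 54: 5277–5307
17. Lou M, Bresler G, Pananjady A. Computationally efficient reductions between some statistical models. arXiv:2402.07717
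18. Pitt L D. Local times for Gaussian vector fields. Indiana Univ Math J, 1978, 27: 309–330
19. Le Cam L. Asymptotic Methods in Statistical Decision Theory. New York: Springer, 1986
20. Tsybakov A B. Introduction to Nonparametric Estimation. New York: Springer, 2009
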